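# Finding All Optimal Conditioning Sets using Few Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based learners test each pair of non-adjacent variables given a set that separates them in the current Markov net. Gonzales and Jouve read these sets off a junction tree, with no guarantee on their size. We ask how many junction trees are needed to guarantee it for all pairs that can be separated by at most $k$ nodes. The answer is bounded independently of the number $n$ of variables. For every fixed $\varepsilon>0$, $\Theta(k^2)$ trees are necessary and sufficient to obtain sets within a factor $1+\varepsilon$ of the optimum. For exactly optimal sets, $O(\min\{k^3,\,k^2+k\log n\})$ trees suffice, which is tight whenever $k^2\le n\le 2^k$. These results are a Gomory–Hu theorem for vertex cuts, for which earlier constructions use $O(k^2\log n)$ trees.

## 1 Introduction

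A conditional independence test becomes less reliable with each variable added to its conditioning set. An algorithm that learns a Markov net (MN) should therefore condition on small separators. Korhonen et al. (2024) showed that the largest pairwise connectivity of the MN determines how large the tests have to be.

There are two natural ways of obtaining separators for all pairs. The first solves one min-cut problem per pair (Tian et al., 1998). It gives optimal sets, but no common structure. The second, due to Gonzales and Jouve (2006), triangulates the graph and gives each pair the smallest separator lying between its nodes in the junction tree. One collect/distribute pass handles all these pairs. Two nodes in a common clique receive instead the neighbors of one of them within their biconnected component.

The second method can be far from optimal. Take a 4-cycle and enlarge two opposite edges into big cliques. Every triangulation adds a diagonal, whose ends receive about $n/2$ conditioning variables where two would do. A second junction tree repairs this. Two trees also suffice for a cycle of any length: triangulate it once from a node and once from a neighbor of that node. This raises the question studied here: *how many junction trees does a graph need so that every pair finds an optimal, or nearly optimal, separator in one of them?*

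For edge cuts, one tree suffices (Gomory and Hu, 1961). For vertex cuts this fails (Benczúr, 1995), and the best general substitute we know uses $O(k^2\log n)$ trees for cuts of size at most $k$ (Izsak and Nutov, 2012; Pettie et al., 2022). We remove the dependence on $n$ and prove the following worst-case bounds.

| Separators required | Trees sufficient | Trees necessary |
|---|---|---|
| within $1+\varepsilon$, for fixed $\varepsilon$ and any $n$ | $O(k^2)$ | $\Omega(k^2)$ |
| optimal, for $k^2\le n\le 2^k$ | $O(k^2)$ | $\lfloor k/2\rfloor^2$ |
| optimal, for any $n$ | $O(k^3)$ | $\lfloor k/2\rfloor^2$ |

The gap in the last row remains open.

Section 2 reduces the question to coloring separators. Section 3 selects the separators and determines how they can cross. Section 4 distributes them among junction trees. Section 5 discusses earlier work and proves the lower bounds.

## 2 Background

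Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes. Capital letters stand for nodes and bold letters for sets of nodes. We assume that $\mathcal G$ is connected, since trees built for different components can be joined by empty separators.

A set $\mathbf S$ *separates* $X$ and $Y$ if they lie in different components of $\mathcal G-\mathbf S$. In particular, $\mathbf S$ contains neither of them. For non-adjacent $X$ and $Y$, let $\kappa(X,Y)$ be the least size of such a set.

A *triangulation* of $\mathcal G$ is a chordal graph on $\mathcal V$ containing $\mathcal G$. A *junction tree* is a tree on the maximal cliques of a triangulation, in which the cliques containing any given node form a subtree. Suppose that the subtrees of $X$ and $Y$ are disjoint, and let $\mathbf C_0,\dots,\mathbf C_r$ be the shortest path between them. We say that the tree *offers* the sets $\mathbf C_{i-1}\cap\mathbf C_i$ to the pair $\{X,Y\}$. Each of these sets separates $X$ and $Y$, and collect/distribute returns the smallest.

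The tree *serves* the pair with *stretch* $\alpha\ge1$ if it offers a set of size at most $\alpha\,\kappa(X,Y)$. Consider the least number of junction trees that together serve, with stretch $\alpha$, all non-adjacent pairs with $\kappa\le k$. We write $J_\alpha(k,n)$ for its maximum over graphs with at most $n$ nodes, and set $J_\alpha(k)=\sup_n J_\alpha(k,n)$.

Two sets *cross* if one of them separates two nodes of the other. The following lemma is a form of a known correspondence (Parra and Scheffler, 1997).

**Lemma 1.** *Let $\mathcal F$ be a family of pairwise non-crossing sets. There is a junction tree that, for every $\mathbf S\in\mathcal F$, offers a subset of $\mathbf S$ to every pair separated by $\mathbf S$.*

*Proof.* Define $\mathcal H$ by joining two nodes unless some member of $\mathcal F$ separates them. Then $\mathcal H$ contains $\mathcal G$. For $\mathbf S\in\mathcal F$, it has no edge between different components of $\mathcal G-\mathbf S$. So the pairs separated by $\mathbf S$ in $\mathcal G$ are also separated by $\mathbf S$ in $\mathcal H$.

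Suppose that $\mathcal H$ has a chordless cycle of length at least four. Some $\mathbf S\in\mathcal F$ separates two non-consecutive nodes of the cycle, and thus contains an inner node of each of the two paths between them. These inner nodes are non-adjacent in $\mathcal H$, so another member of $\mathcal F$ separates them. That member crosses $\mathbf S$, a contradiction. Hence $\mathcal H$ is chordal.

Take a junction tree of $\mathcal H$, and let $\mathbf S\in\mathcal F$ separate $X$ and $Y$. If every offered set $\mathbf C_{i-1}\cap\mathbf C_i$ had a node $U_i\notin\mathbf S$, the sequence $X,U_1,\dots,U_r,Y$ would connect $X$ to $Y$ in $\mathcal H-\mathbf S$. So some offered set is contained in $\mathbf S$. □

The last paragraph applies to every chordal graph between $\mathcal G$ and $\mathcal H$. All our triangulations can therefore be taken minimal.

To break ties, give the $i$-th node weight $1+2^{-i}$, and let $w(\mathbf S)$ be the total weight of $\mathbf S$. Distinct sets have distinct weights, and a set with fewer nodes is lighter. Each non-adjacent pair thus has a unique lightest separator $\mathbf S_{XY}$, whose size is $\kappa(X,Y)$. We call it *canonical*, and call $X$ and $Y$ its *ends*. The *side* of $X$ is the component of $\mathcal G-\mathbf S_{XY}$ containing $X$.

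By minimality, each node of a canonical separator has a neighbor in both its sides. Let $\mathbf S$ and $\mathbf T$ be canonical. If $\mathbf T$ separates two nodes of $\mathbf S$, it must meet both sides of $\mathbf S$, and then $\mathbf S$ separates two nodes of $\mathbf T$. Hence *when two canonical separators cross, each meets both sides of the other*.

## 3 Separator search

We first treat the pairs with $k/2<\kappa\le k$. Given $\varepsilon>0$, define the *rank* of a set whose size lies in this range as
$$\left\lfloor \frac{2(k-|\mathbf S|)}{\varepsilon k}\right\rfloor .$$
There are at most $\lceil1/\varepsilon\rceil$ ranks, and two sets of equal rank differ in size by less than $\varepsilon k/2$.

Algorithm SELECT discards the pairs that already have a good enough separator. It then names one end of each kept pair its *owner* and the other its *anchor*.

```
Algorithm SELECT
Input : graph G, integer k, tolerance ε
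Output : set P of pairs, with their owners and anchors
  1. P ← ∅
  2. foreach non-adjacent {X,Y} with k/2 < κ(X,Y) ≤ k,
     by decreasing w(S_XY), do
  3.   if no pair of P has a canonical separator that has the
       rank of S_XY and separates X and Y then add {X,Y} to P
  4. while some pair of P has no owner do
  5.   choose a node V in the least positive number of such pairs
  6.   make V the owner of those that contain it
  7. return P
End of algorithm
```

Distinct kept pairs have distinct canonical separators. We may therefore speak of the kept separators, each with its own ends, owner and anchor. Moreover:

**(P)** *No kept separator separates the ends of another kept separator of the same rank.*

Indeed, if $\mathbf S\ne\mathbf T$ separates the ends of $\mathbf T$, then $w(\mathbf S)>w(\mathbf T)$. So $\mathbf S$ was kept first, and line 3 would have rejected the pair of $\mathbf T$.

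**Lemma 2.** *Let $\mathcal P$ be any set of pairs whose canonical separators are distinct and have size at most $k$. Applied to $\mathcal P$, lines 4–6 make each node the owner of at most $11k$ pairs.*

*Proof.* At any iteration, let $\mathcal Q$ be the set of pairs without an owner, and $\mathbf W$ the set of their ends. Sample each node of $\mathbf W$ independently with probability $p=1/(k+1)$. A pair of $\mathcal Q$ *survives* if both its ends are sampled and no node of its separator is. This has probability at least $p^2(1-p)^k\ge p^2/e$.

Seen as edges, the surviving pairs form a forest. Otherwise, take a cycle of them and its lightest separator $\mathbf S$. This set contains no node of the cycle and separates the ends of one edge. It must then separate the ends of another edge, whose canonical separator is heavier than $\mathbf S$. This is impossible.

Taking expectations gives $|\mathcal Q|\,p^2/e\le p\,|\mathbf W|$. Some node of $\mathbf W$ therefore lies in at most $2e(k+1)\le 11k$ pairs of $\mathcal Q$. No node is chosen twice on line 5. □

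A node may still be the anchor of arbitrarily many separators. The next lemma shows that only some of them can cross a given set containing that node.

**Lemma 3.** *Let $\mathbf S=\mathbf S_{ZV}$ and $\mathbf T=\mathbf S_{XY}$ be distinct, with $V\notin\mathbf T$ and $Y\notin\mathbf S$. Let $\mathbf A$ be the side of $V$ for $\mathbf S$, and $\mathbf D$ the side of $Y$ for $\mathbf T$.*

*i) If $Y\notin\mathbf A$ and $V\notin\mathbf D$, then $\mathbf A$ meets neither $\mathbf T$ nor $\mathbf D$.*

*ii) If $\mathbf S$ and $\mathbf T$ cross, then either $Z\in\mathbf T$ and $\mathbf A$ contains an end of $\mathbf T$, or $X\in\mathbf S$ and $\mathbf D$ contains an end of $\mathbf S$.*

*Proof.* Let $\mathbf B=\mathcal V\setminus(\mathbf A\cup\mathbf S)$ and $\mathbf C=\mathcal V\setminus(\mathbf D\cup\mathbf T)$, so that $Z\in\mathbf B$ and $X\in\mathbf C$. Define
$$\mathbf S'=(\mathbf S\cap\mathbf C)\cup(\mathbf S\cap\mathbf T)\cup(\mathbf T\cap\mathbf A),\qquad
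\mathbf T'=(\mathbf S\cap\mathbf D)\cup(\mathbf S\cap\mathbf T)\cup(\mathbf T\cap\mathbf B).$$
The set $\mathbf S'$ separates every node of $\mathbf A\cap\mathbf C$ from every node of $\mathbf B\cup\mathbf D$. Likewise, $\mathbf T'$ separates $\mathbf B\cap\mathbf D$ from $\mathbf A\cup\mathbf C$. Furthermore,
$$w(\mathbf S')+w(\mathbf T')=w(\mathbf S)+w(\mathbf T).$$
If $\mathbf S'$ separates the ends of $\mathbf S$ and $\mathbf T'$ those of $\mathbf T$, this equality forces $\mathbf S'=\mathbf S$. Thus:

**(∗)** *If an end of $\mathbf S$ lies in $\mathbf A\cap\mathbf C$ and an end of $\mathbf T$ lies in $\mathbf B\cap\mathbf D$, then $\mathbf T\cap\mathbf A=\emptyset$.*

The same argument proves (∗) with $\mathbf A$ and $\mathbf B$ exchanged, with $\mathbf C$ and $\mathbf D$ exchanged, or with both exchanges.

i) Here $V\in\mathbf A\cap\mathbf C$ and $Y\in\mathbf B\cap\mathbf D$, so $\mathbf T\cap\mathbf A=\emptyset$. Being connected, $\mathbf A$ lies in one component of $\mathcal G-\mathbf T$. That component contains $V$, so it is not $\mathbf D$.

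ii) As the sets cross, $\mathbf T$ meets both $\mathbf A$ and $\mathbf B$. By i), $Y\in\mathbf A$ or $V\in\mathbf D$. This settles the case where both $Z\in\mathbf T$ and $X\in\mathbf S$.

Otherwise, by symmetry, assume that $X\notin\mathbf S$. We prove the first alternative. Neither end of $\mathbf T$ is in $\mathbf S$, so we may exchange the names $X$ and $Y$ if necessary, redefining $\mathbf C$ and $\mathbf D$ accordingly, to ensure that $V\in\mathbf C$. Then i) gives $Y\in\mathbf A\cap\mathbf D$. It remains to prove that $Z\in\mathbf T$. If not, one of three cases holds.

- If $Z\in\mathbf B\cap\mathbf C$, then (∗) applied to $Z$ and $Y$ gives $\mathbf T\cap\mathbf B=\emptyset$.
- If $Z\in\mathbf B\cap\mathbf D$ and $X\in\mathbf A\cap\mathbf C$, then (∗) applied to $Z$ and $X$ gives $\mathbf T\cap\mathbf B=\emptyset$.
- If $Z\in\mathbf B\cap\mathbf D$ and $X\in\mathbf B\cap\mathbf C$, then $\mathbf S$ separates $X$ and $Y$, while $\mathbf T$ separates $Z$ and $V$. So $w(\mathbf S)=w(\mathbf T)$, that is, $\mathbf S=\mathbf T$.

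Each case is a contradiction. □

## 4 From the separators to the junction trees

Lemma 3 suggests two kinds of arcs between kept separators:

- an *owner arc* $\mathbf T\to\mathbf S$ when $\mathbf T$ contains the owner of $\mathbf S$;
- an *anchor arc* $\mathbf T\to\mathbf S$ when $\mathbf T$ contains the anchor of $\mathbf S$, and the owner's side of $\mathbf S$ contains an end of $\mathbf T$.

By Lemma 3 ii), any two crossing kept separators are joined by an arc. Algorithm SEP2JT colors the resulting graph.

```
Algorithm SEP2JT
Input : graph G, integer k, tolerance ε
Output : a set of junction trees
  1. while k ≥ 1 do
  2.   P ← SELECT(G, k, ε)
  3.   color the kept separators so that any two joined
       by an arc receive different colors
  4.   output the tree of Lemma 1 for each color class
  5.   k ← ⌊k/2⌋
End of algorithm
```

For line 3, recall that a digraph with out-degrees at most $d$ can be colored with $2d+1$ colors. Every subgraph has a vertex with at most $2d$ neighbors, so one deletes such vertices in turn and colors greedily in the reverse order.

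**Proposition 1.** *For all $k\ge1$ and $\varepsilon>0$,*
$$J_{1+\varepsilon}(k)\le 47k^2\lceil1/\varepsilon\rceil\qquad\text{and}\qquad J_1(k)\le 47k^3 .$$
*SEP2JT constructs the trees in deterministic polynomial time.*

*Proof.* Consider one iteration. Each non-adjacent pair with $k/2<\kappa\le k$ is separated by a kept set having the rank of its canonical separator. The size of this set is less than $\kappa+\varepsilon k/2<(1+\varepsilon)\kappa$. No two sets of the same color cross, so by Lemma 1 one of the trees offers the pair a subset of it.

We now bound the out-degree of a kept separator $\mathbf T$. By Lemma 2, at most $11k^2$ owner arcs leave $\mathbf T$.

For the anchor arcs, fix a node $Z\in\mathbf T$, an end $U$ of $\mathbf T$, and a rank. Let $\mathbf S_1,\dots,\mathbf S_m$ be the kept separators of that rank whose anchor is $Z$ and whose owner's side contains $U$. Their owners $V_1,\dots,V_m$ are distinct.

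We claim that $V_i\in\mathbf S_j$ or $V_j\in\mathbf S_i$ whenever $i\ne j$. Suppose not. The two owners' sides share $U$, so by Lemma 3 i) one of them contains the other owner. Say that $V_j$ lies in the side of $V_i$ for $\mathbf S_i$. Then $\mathbf S_i$ separates $V_j$ and $Z$, which are the ends of $\mathbf S_j$. This contradicts (P).

Each $\mathbf S_i$ contains at most $k$ owners, so the claim gives $\binom m2\le km$, that is, $m\le 2k+1$. Summing over $Z$, $U$ and the rank, the out-degree of $\mathbf T$ is at most
$$11k^2+2k(2k+1)\lceil1/\varepsilon\rceil\le 17k^2\lceil1/\varepsilon\rceil .$$
The iteration therefore outputs at most $35k^2\lceil1/\varepsilon\rceil$ trees. Summing over the successive values of $k$ multiplies this bound by at most $4/3$, which proves the first inequality.

For the second, take $\varepsilon=1/k$. Every pair with $\kappa\le k$ is then offered a set of size strictly less than $(1+1/k)\kappa\le\kappa+1$.

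Finally, each canonical separator is found by one max-flow computation with $O(n)$-bit capacities, and the remaining steps are clearly polynomial. □

For optimal separators, the additional factor $k$ comes entirely from the anchor arcs. We can avoid counting them by restricting in advance the colors available to each separator.

We need the following standard tail bound. Let $\xi_1,\xi_2,\dots$ be finitely many random variables in $[0,1]$. Suppose that the expectation of $\xi_i$ given the previous variables is at most a constant $p_i$, with $\sum_ip_i\le L/8$. Since $2^t\le1+t$ on $[0,1]$, we have $\mathbb E\,2^{\sum_i\xi_i}\le e^{L/8}$. Markov's inequality gives
$$\Pr\Big(\sum_i\xi_i\ge L/4\Big)\le e^{L/8}\,2^{-L/4}\le e^{-L/24}.\tag{1}$$

**Proposition 2.** *For all $k\ge1$ and $n\ge2$,*
$$J_1(k,n)\le 88k\,\big(40k+\lceil48\ln n\rceil\big).$$
*The trees can be constructed in expected polynomial time.*

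*Proof.* Keep one pair for each distinct canonical separator of size at most $k$, and choose the owners as in Lemma 2. There are at most $n^2/2$ separators. By Lemmas 1 and 3 ii), it suffices to color them so that none contains an end of another of the same color.

Let $q=88k$ and $L=40k+\lceil48\ln n\rceil$. The colors are the pairs $(a,b)$ with $1\le a\le L$ and $1\le b\le q$.

*Lists.* For every node $Z$ and every $a$, draw $h_Z(a)$ independently and uniformly from $\{1,\dots,q\}$. A separator $\mathbf T$ with anchor $X$ receives the list
$$\Lambda(\mathbf T)=\{(a,h_X(a)) : h_Z(a)\ne h_X(a)\text{ for all }Z\in\mathbf T\}.$$
If $\mathbf T$ contains the anchor of $\mathbf S$, their lists are disjoint. It thus suffices to choose colors from the lists so that *neighbors*, meaning separators joined by an owner arc, are colored differently.

Each index $a$ is missing from $\Lambda(\mathbf T)$ independently, with probability at most $k/q\le1/8$. By (1), except with probability $e^{-L/24}$,
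$$|\Lambda(\mathbf T)|\ge 3L/4.\tag{2}$$

*Overlaps.* Let $m_Z$ be the number of owner arcs $\mathbf T\to\mathbf S$ such that $\mathbf S$ has anchor $Z$. These separators $\mathbf S$ have distinct owners in $\mathbf T$, so $m_Z\le k$. By Lemma 2, $\sum_Zm_Z\le11k^2$. Summing over the owner arcs that leave $\mathbf T$,
$$\sum_{\mathbf T\to\mathbf S}|\Lambda(\mathbf S)\cap\Lambda(\mathbf T)|\le kL+k\sum_{Z\ne X}\sum_{a=1}^L\frac{m_Z}{k}\,\mathbf 1[h_Z(a)=h_X(a)].$$
Given $h_X$, the terms of the double sum are independent and lie in $[0,1]$. Their total expectation is at most $11kL/q=L/8$. So, except with probability $e^{-L/24}$,
$$\sum_{\mathbf T\to\mathbf S}|\Lambda(\mathbf S)\cap\Lambda(\mathbf T)|\le 5kL/4.\tag{3}$$

*Coloring.* Fix lists satisfying (2) and (3) for all $\mathbf T$. By (3) and averaging, every nonempty subfamily has a member whose overlaps with its neighbors in that subfamily sum to at most $5kL/2$. Delete such members in turn and reverse the order. Then every $\mathbf T$ satisfies
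$$\sum_{\mathbf S\text{ an earlier neighbor of }\mathbf T}|\Lambda(\mathbf S)\cap\Lambda(\mathbf T)|\le 5kL/2.\tag{4}$$

In this order, let each separator choose uniformly among the colors of its list that its earlier neighbors have not used. Abort if fewer than $L/2$ such colors remain.

Fix $\mathbf T$. For each earlier neighbor $\mathbf S$, let $\xi_{\mathbf S}$ be 1 if $\mathbf S$ receives a color of $\Lambda(\mathbf T)$, and 0 otherwise, including after an abort. Whatever the previous choices, $\xi_{\mathbf S}=1$ has probability at most $2|\Lambda(\mathbf S)\cap\Lambda(\mathbf T)|/L$. By (4), these bounds sum to at most $5k\le L/8$. By (2), aborting at $\mathbf T$ requires $\sum_{\mathbf S}\xi_{\mathbf S}\ge L/4$. By (1), this has probability at most $e^{-L/24}$.

The whole construction fails with probability at most $\frac32n^2e^{-L/24}<\frac12$. Failure can be detected, so we repeat until it succeeds. □

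This proof uses only that the node weights are positive and that distinct sets have distinct weights. We may therefore weight each variable by the logarithm of its number of states, and break ties first by cardinality and then by index. The same number of trees then provides a separator with the *smallest contingency table* to every pair for which some such separator has at most $k$ variables.

## 5 Related works and worst-case examples

Chuzhoy and Khanna (2012) reduced vertex connectivity to element connectivity by sampling terminals at rate about $1/k$. Izsak and Nutov (2012) and Pettie et al. (2022) used this reduction to represent all connectivities up to $k$ by $O(k^2\log n)$ instances, each of which has a Gomory–Hu tree. In our terms, their sampling gives $J_1(k,n)=O(k^2\log n)$. The lists of Proposition 2 apply it to the anchors alone.

The closest work is that of Nutov (2022, 2026). The earlier paper obtains $O(k)$ laminar families of cuts when all pairs of terminals have connectivity at least $k$, so that only cuts of the globally smallest size matter. Coloring a digraph of owner arcs is an idea of that paper. The later paper shows that $O(kn)$ cuts contain a minimum one for every pair with $\kappa\le k$ in an arbitrary graph. Lemma 2 implies a count of the same order, which we do not claim as new. Its proof combines the forest argument of Gomory and Hu (1961) with the sampling method of Clarkson and Shor (1989). Rule (∗) is standard uncrossing. What is added here is the control of crossings between separators of different sizes, through the anchor arcs and the list coloring.

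Carmesin et al. (2014) distinguish the highly connected blocks of a graph by a single tree decomposition. Pairs of nodes behave differently, because an end of one separator may belong to another. The following examples show that this alone forces quadratically many trees.

**Proposition 3.** *If $n\ge k^2$, then $J_1(k,n)\ge\lfloor k/2\rfloor^2$. Moreover, for every $\alpha\ge1$,*
$$J_\alpha(k)\ge\frac{k^2}{27\alpha\,(1+\ln(3\alpha))} .$$

*Proof.* Take two disjoint cliques $\mathbf A=\{A_1,\dots,A_m\}$ and $\mathbf B=\{B_1,\dots,B_m\}$. For each $(i,j)$, add $t$ nodes adjacent exactly to $A_i$ and $B_j$. These $t$ nodes, together with the other nodes of the two cliques, separate $A_i$ and $B_j$. Hence $\kappa(A_i,B_j)\le2m-2+t$.

Consider any junction tree, and a path in it from a clique containing $\mathbf A$ to a clique containing $\mathbf B$. Every set offered to a pair $\{A_i,B_j\}$ is a separator on this path. By the subtree property, the sets $\mathbf A\setminus\mathbf S$ increase as the separator $\mathbf S$ moves along the path, while the sets $\mathbf B\setminus\mathbf S$ decrease. For this tree, we can thus renumber the nodes so that each $\mathbf S$ on the path satisfies
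$$\mathbf A\setminus\mathbf S=\{A_1,\dots,A_a\},\qquad \mathbf B\setminus\mathbf S=\{B_1,\dots,B_b\}$$
for some $a$ and $b$. It is offered to $\{A_i,B_j\}$ only if $i\le a$ and $j\le b$. Since $\mathbf S$ separates $\mathbf A\setminus\mathbf S$ from $\mathbf B\setminus\mathbf S$, it contains the $tab$ nodes added between them. Therefore
$$|\mathbf S|\ge(m-a)+(m-b)+tab.\tag{5}$$

For the first bound, assume $k\ge2$ and take $t=2$ and $m=\lfloor k/2\rfloor$. The graph has $2m^2+2m\le k^2$ nodes, and $\kappa(A_i,B_j)\le2m\le k$. By (5), an optimal offered set satisfies $2ab\le a+b$, so $a=b=1$. Each tree therefore serves at most one of the $m^2$ pairs optimally.

For the second bound, take $t=m=\lceil k/3\rceil$, so that $\kappa(A_i,B_j)\le3m-2\le k$. By (5), a pair served with stretch $\alpha$ satisfies $ij\le ab\le3\alpha$. Each tree thus serves at most
$$\sum_{i\le3\alpha}\frac{3\alpha}{i}\le3\alpha\,(1+\ln(3\alpha))$$
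of the $m^2\ge k^2/9$ pairs. □

Falling back on neighbors does not avoid these bounds. For $m\ge2$ the graphs are biconnected, and each $A_i$ and $B_j$ has $m-1+tm$ neighbors. This is too many in the first example, and also in the second once $m\ge3\alpha$.

The examples can also be turned into moral graphs, at the price of more nodes. Consider the Bayes net in which the original nodes are roots and the two ends of each edge have a new common child. Its moral graph has the same values $\kappa(A_i,B_j)$, and the counting above is unchanged.

Propositions 1–3 give $J_\alpha(k)=\Theta(k^2)$ for every fixed $\alpha>1$, and $J_1(k,n)=\Theta(k^2)$ for $k^2\le n\le2^k$. Two questions are left open. The first is whether $J_1(k)=O(k^2)$ without any restriction on $n$. The second is algorithmic. Our constructions begin by computing all the min-cuts, so they do not by themselves speed up learning. For that, the trees would have to be maintained as edges are added and removed.
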